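\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{When costlier switching lowers prices to the monopoly level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consumers start at one seller, see all prices and their own valuations, and pay a cost to buy elsewhere. Suppose valuations are independent, with log-convex densities that are not exponential above the monopoly price and satisfy a regularity condition. Then equilibrium is unique, and above a threshold switching cost, every firm's price strictly falls in this cost, to its monopoly level. The firms may differ in initial demand, cost and valuation density. Among regular symmetric markets, log-convex or not, a fall at every switching cost is possible if and only if there are at least three firms. These results replace a theorem of \citet{h21}, which fails for uniform valuations.
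\end{abstract}

A shopper in a showroom, or a customer logged in to one retailer's site, can quickly learn what competing products are like and what they cost. Acting on this knowledge takes more effort. She has to travel to another shop or open another account. She therefore moves only if a rival's offer is better by more than this \emph{switching cost}, and buys nothing if no offer is good enough.

\citet{h21} proposes that in such a market a greater switching cost lowers prices, eventually to the monopoly level. His Theorem~4 asserts the decrease for similar initial demands, stable equilibria and a class of valuation densities on $[0,1]$ that includes all weakly increasing convex ones. That theorem is incorrect as stated. With uniform valuations, zero marginal cost and three or more symmetric firms, a small switching cost strictly raises the price in a stable equilibrium (Proposition~\ref{prop:uniform}). The present paper proves the proposed price decrease under different conditions and finds its limits.

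The environment is a one-shot oligopoly with independent, unbounded valuations. A regularity condition (Assumption~\ref{ass}) bounds prices and the curvature of demand. The main result, Theorem~\ref{thm:main}, shows that if the densities are log-convex and not exponential above the monopoly price, then all prices strictly fall to their monopoly levels once the switching cost passes a threshold. Neither similar initial demands nor symmetry is needed, and uniqueness and stability are proved rather than assumed. The threshold is positive, but can be arbitrarily small. With many symmetric firms, the price is nearly constant below it.

The reason is selection. Under a log-convex density, buyers with higher valuations are less price-sensitive. Those who pay to switch have high valuations. Costlier switching deprives a firm of these buyers and lets it keep initial customers who value its product less. Its demand becomes more elastic.

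Theorem~\ref{thm:all} asks whether the threshold can be removed by choosing some other regular density, with symmetric firms. The answer depends on the number of firms. In a duopoly, either the price is constant or some switching cost raises it above its level under free switching. For each number of firms from three up, there is a density at which the price strictly falls at every switching cost.

\medskip\noindent\textbf{Empirical evidence}

\citet{h21} cites the co-location estimates of \citet{mz} and \citet{vit} in support of falling prices. This paper adds no data, but suggests a further check. Where Theorem~\ref{thm:main} applies, prices fall by less than the switching cost rises, so the total outlay of a switcher increases.

\subsection*{Literature}
The closest paper is \citet{h21}. The model, the question and the focus on the function $f+(P-c)f'$, for density $f$, price $P$ and marginal cost $c$, come from there. At zero switching cost, the model is that of \citet{ps} with an exit option. \citet{cr} show that a duopoly price may exceed the monopoly price, for example under independent valuations with a decreasing hazard rate. This compares the two ends of the price path studied here. The current work signs the slope of the path between them.

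\textbf{Multiperiod markets.} In \citet{kl}, \citet{dhr} and \citet{cab}, firms cut prices to acquire future customers. \citet{ag} find that even myopic firms may cut prices to compensate incoming switchers when the switching cost is small. \citet{csz} compute the static effect at zero switching cost in a symmetric logit duopoly, where it is negative. In their numerical example, the static price rises over almost the whole range. Proposition~\ref{prop:bounded}(a) below is a version of this known local effect. The two theorems concern switching costs that need not be small.

\textbf{Countervailing forces.} Search costs lower prices when advertised prices direct search \citep{cdk,hmp}, or when they weaken the hold-up of switchers who do not see prices \citep{h20}. Neither force is present here.

\textbf{Other related work.} \citet{q} shows that independent log-concave valuations give demand that is log-concave and has log-increasing differences in prices. That structure is unavailable in the main theorem. \citet{gab} link markups in large markets without switching costs to the tail of valuations, as Proposition~\ref{prop:many} does with switching costs.

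Section~\ref{sec:model} describes the market and Section~\ref{sec:results} proves the two theorems. Section~\ref{sec:ext} treats heavier tails and bounded valuations.

\section{Choosing a seller when switching is costly}
\label{sec:model}

There are $n\ge2$ firms. Firm $i$ has marginal cost $c_i\ge0$ and chooses a price $P_i\ge c_i$, simultaneously with the others. Its markup is $m_i=P_i-c_i$. Consumers have mass one. A consumer's valuations $v_i\ge 0$ are independent across firms, with cdf $F_i$ and density $f_i$. Independently of valuations, her \emph{initial firm} is $i$ with probability $\mu_i>0$. She observes all her valuations and all prices. Buying from firm $i$ gives her $v_i-P_i$ if $i$ is her initial firm and $v_i-P_i-s$ otherwise, where $s\ge0$ is the switching cost. Exit gives zero. Ties have probability zero.

\begin{defi}
An \emph{equilibrium} is a profile of possibly mixed pricing strategies in which each firm maximises its expected profit $m_iD_i$, where $D_i$ is the mass of consumers whose best option is to buy from $i$.
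\end{defi}

Firms are \emph{symmetric} if they have the same density and cost and $\mu_i=1/n$. Subscripts are then dropped. The monopoly price $P_i^M$ maximises $m_i(1-F_i(P_i))$. Define
\[
h_i=\frac{f_i}{1-F_i},\qquad \psi_i=-\frac{f_i'}{f_i},\qquad
\gamma_i(v)=f_i(v)+m_if_i'(v)=f_i(v)\,[1-m_i\psi_i(v)].
\]
The density is log-convex where $\psi_i$ is nonincreasing, and \emph{exponential} where $\psi_i$ is constant. The following regularity condition is maintained in Section~\ref{sec:results}.

\begin{ass}\label{ass}
Each $f_i$ is positive and continuously differentiable on $[c_i,\infty)$, and $\psi_i$ is bounded there. There are $\bar P_i>c_i$ and $\kappa<3/2$ such that
\begin{enumerate}
\item[(i)] $(\bar P_i-c_i)h_i(v)\ge1$ for all $v\ge\bar P_i$;
\item[(ii)] $(P-c_i)\psi_i(v)\le\kappa$ for all $P\in[c_i,\bar P_i]$ and $v\ge P$.
\end{enumerate}
\end{ass}

Part (i) makes prices above $\bar P_i$ unattractive, and part (ii) limits the convexity of demand. Because $\psi_i$ is bounded, $f_i'$ is integrable. Thus $f_i$ and $f_i'$ are bounded and vanish at infinity, and $h_i(v)=\E[\psi_i(v_i)\mid v_i\ge v]$.

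For example, if $c_i>0$, then a gamma density with shape $k\in[1/2,1)$ and any rate $\beta$ has $\psi_i(v)=\beta+(1-k)/v$. It satisfies the assumption with $\bar P_i=c_i+1/\beta$. So does a mixture of exponentials whose largest rate is less than $3/2$ times its smallest rate $\beta$. Both families are log-convex.

\section{The path of prices as switching becomes costlier}
\label{sec:results}

A consumer buys from $i$ when $v_i$ exceeds the cutoff $V_i=P_i+Z_i$, where
\[
Z_i=\begin{cases}
\max\{0,\ \max_{j\ne i}(v_j-P_j-s)\}&\text{if her initial firm is } i,\\
\max\{s,\ v_k-P_k+s,\ \max_{j\ne i,k}(v_j-P_j)\}&\text{if it is } k\ne i.
\end{cases}
\]
Call the second group the \emph{potential switchers} to $i$. Call the option that attains the maximum the consumer's \emph{best alternative}. The variable $Z_i$ is independent of $v_i$ and does not depend on $P_i$. With $A_i(t)=\prod_{j\ne i}F_j(P_j+t+s)$, its cdf at $t\ge0$ is
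\begin{equation}\label{W}
W_i(t)=\mu_iA_i(t)+\one_{\{t\ge s\}}\sum_{k\ne i}\mu_kF_k(P_k+t-s)\prod_{j\ne i,k}F_j(P_j+t).
\end{equation}
Demand is $D_i=\E[1-F_i(V_i)]=\int_0^\infty f_i(P_i+t)W_i(t)\,dt$. Since $1-F_i(v)-m_if_i(v)=\int_v^\infty\gamma_i$, marginal profit is
\begin{equation}\label{Phi}
\Phi_i=\E[1-F_i(V_i)-m_if_i(V_i)]=\int_0^\infty\gamma_i(P_i+t)W_i(t)\,dt.
\end{equation}
The first order condition (FOC) $\Phi_i=0$ can be written as
\begin{equation}\label{foc}
1/m_i=\E[\psi_i(v_i)\mid\text{the consumer buys from }i].
\end{equation}
So $\psi_i(v)$ acts as the price sensitivity of a buyer with valuation $v$.

Let $s$ rise at unit rate and each $P_j$ change at rate $x_j$. Then $Z_i$ changes at the following rate $\dot Z_i(x)$, depending on the best alternative:
\begin{equation}\label{Zdot}
\begin{array}{l|ccc}
\text{initial firm}&\text{exit}&\text{stay at }k&\text{switch to }j\\\hline
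i&0&&-(1+x_j)\\
k\ne i&1&1-x_k&-x_j
\end{array}
\end{equation}
At any given $(P,s)$, the best alternative is almost surely unique. By dominated convergence, $\Phi_i$ is continuously differentiable and changes at the rate
\begin{equation}\label{dPhi}
-x_i\,\E[f_i(V_i)+\gamma_i(V_i)]-\E[\gamma_i(V_i)\dot Z_i(x)].
\end{equation}
Derivatives at $s=0$ are from the right. The first lemma settles existence, uniqueness and stability.

\begin{lemma}\label{lem:unique}
Under Assumption~\ref{ass}, each $s\ge0$ has a unique equilibrium. It is pure, with prices $P_i^*(s)\in(c_i,\bar P_i]$, and iterated best responses converge to it. The function $P^*$ is continuously differentiable, and $dP^*/ds$ is the unique fixed point of the affine contraction
\begin{equation}\label{T}
T_i(x)=-\frac{\E[\gamma_i(V_i)\dot Z_i(x)]}{\E[f_i(V_i)+\gamma_i(V_i)]},\qquad i=1,\dots,n,
\end{equation}
evaluated at $P^*(s)$. Monopoly prices are unique, and $P^*(s)\to P^M$ as $s\to\infty$.
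\end{lemma}
\begin{proof}
Fix any strategies of the rivals and include their randomisation in $Z_i$. Then $\Phi_i>0$ at $P_i=c_i$. By (i), $\Phi_i\le0$ at $\bar P_i$ and $\Phi_i<0$ above it. For $P_i\le\bar P_i$, the ratio $\gamma_i/f_i$ at $V_i$ is bounded above, and by (ii) is at least $1-\kappa>-1/2$. Hence there is $\rho<1$ such that
\begin{equation}\label{rho}
f_i+\gamma_i>0\quad\text{and}\quad|\gamma_i|\le\rho\,(f_i+\gamma_i).
\end{equation}
Profit is thus strictly concave on $[c_i,\bar P_i]$. The best response is the unique zero of $\Phi_i$, so every equilibrium is pure. Taking $Z_i\equiv0$ gives the same conclusion for a monopolist.

At fixed $s$, changing the rivals' prices at rates $x_j$ changes $Z_i$ at a rate of at most $\max_j|x_j|$ in absolute value. By (\ref{rho}), the best response changes at a rate of at most $\rho\max_j|x_j|$. The best response map is therefore a contraction of $\prod_i[c_i,\bar P_i]$ in the maximum norm. The same bound shows that $T$ is a contraction and that the Jacobian of $\Phi$ in $P$ is invertible. The Implicit Function Theorem and (\ref{dPhi}) give the claims about the derivative.

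As $s\to\infty$, the initial consumers of $i$ have $Z_i=0$ with probability tending to one, while all others have $Z_i\ge s$. So $\Phi_i\to\mu_i[1-F_i(P_i)-m_if_i(P_i)]$ uniformly on $\prod_j[c_j,\bar P_j]$. The only zero of this limit is $P_i^M$.
\end{proof}

The first condition in Theorem~4 of \citet{h21} is, at zero marginal cost, that $\gamma_i\ge0$ at all valuations above the price. By (\ref{Phi}), this is incompatible with the FOC unless $\gamma_i$ vanishes identically. The main theorem instead requires $\gamma_i\ge0$ at the valuations of switchers, with a single change of sign below them.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, with any $n\ge2$ and any initial demands $\mu_i>0$. Evaluate $\gamma_i$ at the equilibrium markup.
\begin{enumerate}
\item[(a)] Fix $s$. Suppose that for each $i$, on $[P_i^*,\infty)$ the density $f_i$ is nonincreasing and $\gamma_i\not\equiv0$. Suppose also that for some $\hat v_i\in[P_i^*,P_i^*+s]$, $\gamma_i\le0$ on $[P_i^*,\hat v_i]$ and $\gamma_i\ge0$ on $[\hat v_i,\infty)$. Then
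\[
-1<\frac{dP_i^*}{ds}<0\qquad\text{for every firm } i.
\]
\item[(b)] Suppose each $f_i$ is log-convex on $[c_i,\infty)$ and not exponential on $[P_i^M,\infty)$. Then the set of $s$ at which $\gamma_i(P_i^*+s)\ge0$ for all $i$ is a half-line $[\underline s,\infty)$ with $0<\underline s<\infty$. On this half-line the conclusion of (a) holds, and every price falls to its monopoly level as $s\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Omit the stars. The plan is to show that $T$ maps $[-1,0]^n$ into $(-1,0]^n$. Take $x\in[-1,0]^n$. By (\ref{Zdot}), $\dot Z_i\in[-1,0]$ for the initial consumers of $i$ and $\dot Z_i\in[0,2]$ for potential switchers. The latter have $V_i\ge P_i+s\ge\hat v_i$, so $0\le\gamma_i(V_i)\le f_i(V_i)$, where the second inequality uses $f_i'\le0$.

For the lower bound, write
\[
1+T_i(x)=\frac{\E[f_i(V_i)+\gamma_i(V_i)(1-\dot Z_i)]}{\E[f_i(V_i)+\gamma_i(V_i)]}.
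\]
For initial consumers, the integrand in the numerator is positive, because $\gamma_i>-f_i/2$ and $1-\dot Z_i\in[1,2]$. For potential switchers it is nonnegative, because $0\le\gamma_i\le f_i$ and $1-\dot Z_i\ge-1$. Thus $T_i(x)>-1$.

For the upper bound, potential switchers contribute a nonnegative amount to $\E[\gamma_i(V_i)\dot Z_i]$. Let $r_j=f_j/F_j$. The event that the initial firm is $i$, the best alternative is $j$ and $Z_i=t$ has density $\mu_ir_j(P_j+t+s)A_i(t)$. Therefore
\begin{equation}\label{I}
\E[\gamma_i(V_i)\dot Z_i(x)]\ge-\mu_i\sum_{j\ne i}(1+x_j)I_{ij},
\end{equation}
where $I_{ij}=\int_0^\infty\gamma_i(P_i+t)\,r_j(P_j+t+s)A_i(t)\,dt$.

On $[P_j,\infty)$, the density $f_j$ is positive and nonincreasing, so $r_j$ strictly decreases. Hence $F_j(u)/F_j(u+d)$ is nondecreasing in $u\ge P_j$ for each $d\ge0$. By (\ref{W}),
\[
\frac{W_i(t)}{A_i(t)}=\mu_i+\one_{\{t\ge s\}}\sum_{k\ne i}\mu_k\frac{F_k(P_k+t-s)}{F_k(P_k+t+s)}\prod_{j\ne i,k}\frac{F_j(P_j+t)}{F_j(P_j+t+s)},
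\]
which is thus nondecreasing in $t$. It follows that $\omega(t)=r_j(P_j+t+s)A_i(t)/W_i(t)$ strictly decreases. Subtracting a multiple of the FOC in the form (\ref{Phi}) gives
\[
I_{ij}=\int_0^\infty\gamma_i(P_i+t)\,W_i(t)\,[\omega(t)-\omega(\hat v_i-P_i)]\,dt<0,
\]
because the bracket is positive where $\gamma_i<0$ and negative where $\gamma_i>0$, and $\gamma_i\not\equiv0$. By (\ref{I}), $T_i(x)\le0$, strictly if all $x_j>-1$.

The contraction $T$ preserves the closed set $[-1,0]^n$, so its fixed point lies in that set. The lower bound makes every coordinate exceed $-1$. The upper bound then makes every coordinate negative.

(b) Each $\psi_i$ is nonincreasing. It is also positive, since otherwise $f_i$ would not be integrable. So $f_i$ decreases and $\gamma_i/f_i$ is nondecreasing. If $\gamma_i\equiv0$ on $[P_i^*,\infty)$, then integration gives the monopoly FOC at $P_i^*$. Then $P_i^*=P_i^M$ and $f_i$ is exponential above $P_i^M$, which is excluded. Hence $\gamma_i\not\equiv0$, and (\ref{Phi}) implies $\gamma_i(P_i^*)<0$.

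Let $S$ be the set of $s$ at which $m_i\psi_i(P_i^*+s)\le1$ for all $i$. It is closed and does not contain $0$, and part (a) applies at each of its points. If $s_0\in S$, then by continuity of the derivative, $m_i$ falls and $P_i^*+s$ rises just to the right of $s_0$. So $m_i\psi_i(P_i^*+s)$ falls there, and $S$ contains a right neighbourhood of $s_0$. A closed set with this property is empty or a half-line. Finally,
\begin{equation}\label{tail}
1/(P_i^M-c_i)=\E[\psi_i(v_i)\mid v_i\ge P_i^M]>\psi_i(\infty),
\end{equation}
so $P^*(s)\to P^M$ implies that $S$ contains all large $s$.
\end{proof}

To interpret the proof, note that a buyer with $\gamma_i>0$ is less price-sensitive than the firm's average buyer. All switchers are of this kind, so losing them lowers the best response. The initial consumers whom a higher $s$ retains are on average more price-sensitive than the firm's clientele, which is the inequality $I_{ij}<0$. Each of the two groups pushes the price down separately, so the initial demands need not be balanced. The rivals' price cuts do not undo this, because they are smaller than the rise in $s$.

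The threshold can be small, uniformly in $n$ and $\mu$. Take $\epsilon\in(0,1/2)$ and $c_i=0$. Let $\psi_i$ fall linearly from $1+\epsilon$ at $v=0$ to $1$ at $v=1+\epsilon$, and stay at $1$ afterwards. Then (\ref{foc}) gives $1-\epsilon\le P_i^*\le1$, so $\underline s\le2\epsilon$.

The next result shows that with many firms, essentially all movement of the price is downward.

\begin{prop}\label{prop:many}
Let the firms be symmetric, with fixed $f$ and $c$ satisfying the conditions of Theorem~\ref{thm:main}(b). Put $P^\infty=c+1/\psi(\infty)>P^M$. Then $\sup_{s\le\underline s}|P^*(s)-P^\infty|\to0$ as $n\to\infty$, where $\underline s$ depends on $n$.
\end{prop}
\begin{proof}
Assumption~\ref{ass}(i) and $h\le\psi$ give $\psi(\infty)>0$. By (\ref{foc}), $P^*\le P^\infty$. Fix $y>c$. If $y\le s\le\underline s$, then $m\psi(P^*+s)\ge1$, so $1/m\le\psi(y)$. If $s\le y$, then a buyer who values her purchase at most $y$ values every product at most $2y$. Total sales are at least $1-F(\bar P)$, so (\ref{foc}) gives
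\[
1/m\le\psi(y)+\psi(c)F(2y)^n/(1-F(\bar P)).
\]
Let $n\to\infty$ and then $y\to\infty$.
\end{proof}

The decline can be substantial. For a gamma density with shape $1/2$ and rate $1$, and $c$ near zero, $P^\infty\approx1$ and $P^M\approx0.71$.

The remaining question is whether prices can fall at every $s\ge0$. With symmetric firms, the unique equilibrium is symmetric, and an exact condition is available without shape restrictions beyond Assumption~\ref{ass}.

\begin{lemma}\label{lem:R}
Let the firms be symmetric, let Assumption~\ref{ass} hold and put $p=P^*(s)$. Then $dP^*/ds$ has the sign of $-R$, where
\begin{align*}
R={}&F(p)F(p+s)^{n-2}\Big[\frac1{p-c}-\psi(p+s)\Big]\\
&+\int_0^\infty F(p+t+s)^{n-2}\,\frac{f(p+t+s)}{f(p+s)}\,f(p+t)\,[\psi(p+t)-\psi(p+t+s)]\,dt.
\end{align*}
\end{lemma}
\begin{proof}
On vectors with equal coordinates, $T$ is affine with slope less than one, so its fixed point has the sign of $T_i(0)$. Three entries of (\ref{Zdot}) are nonzero at $x=0$. Summing over them gives
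\begin{multline*}
\tfrac{n}{n-1}\,\E[\gamma(V_i)\dot Z_i(0)]=F(p)F(p+s)^{n-2}\gamma(p+s)\\
+\int_0^\infty F(p+t+s)^{n-2}\,[\gamma(p+t+s)f(p+t)-\gamma(p+t)f(p+t+s)]\,dt.
\end{multline*}
The right side equals $(p-c)f(p+s)R$.
\end{proof}

The first term of $R$ comes from switchers who now exit. The second comes from switchers who now buy at their initial firm.

\begin{thm}\label{thm:all}
Consider symmetric firms under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] If $n=2$, then either $f$ is exponential on $[P^*(0),\infty)$ and $P^*$ is constant, or $P^*(s)>P^*(0)$ for some $s>0$.
\item[(b)] For each $n\ge3$ and $c=0$, there is a density satisfying Assumption~\ref{ass} such that $dP^*/ds<0$ at every $s\ge0$. The price thus falls throughout, to the monopoly level.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Put $p=P^*(0)$ and $\lambda=1/(p-c)$. Write $\Phi(p,s)$ for marginal profit when both firms charge $p$. If $f$ is exponential above $p$, then (\ref{foc}) gives $\psi\equiv\lambda$ there, so $p$ solves the FOC at every $s$. If $\Phi(p,s)>0$ for some $s$, then $\Phi(\bar P,s)\le0$ yields a zero in $(p,\bar P]$, so $P^*(s)>p$. It remains to show that $\Phi(p,s)\le0$ for all $s$ forces $f$ to be exponential above $p$.

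Let $y(s)=1-F(p+s)$, $g(s)=f(p+s)=-y'(s)$ and $a=y(0)\in(0,1)$. Define
\[
C(s)=\int_0^\infty g(t)g(t+s)\,dt,\qquad J(s)=\int_s^\infty g(t)^2dt-\frac{\lambda y(s)^2}{2},\qquad d=g(0)-\lambda a.
\]
Omitting the argument $s$, (\ref{W}) gives
\[
2D_i=a+(1-a)y,\qquad 2\,\E f(V_i)=g(0)(1-y)+(1-a)g+2C.
\]
So $\Phi(p,s)\le0$ reads
\begin{equation}\label{duo}
d(1-y)+(1-a)g-\lambda y+2C\ge0.
\end{equation}
Letting $s\to\infty$ gives $d\ge0$. At $s=0$, (\ref{duo}) is an equality and $2C(0)=2J(0)+\lambda a^2$. Hence $J(0)=-(1-a)d$.

Integrating $2g(t)g(t+s)\le\frac ya g(t)^2+\frac ay g(t+s)^2$ over $t$ gives
\[
2C\le\lambda ay+\frac yaJ(0)+\frac ayJ.
\]
Substituting into (\ref{duo}),
\[
d\Big(1-\frac ya\Big)+(1-a)(g-\lambda y)+\frac{aJ}{y}\ge0.
\]
Put $\beta=a/(1-a)$ and multiply by $gy^\beta/(1-a)$. Since $J'=-g(g-\lambda y)$, the result is
\begin{equation}\label{ode}
(y^\beta J)'\le\frac{d}{1-a}\,g\,y^\beta\Big(1-\frac ya\Big).
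\end{equation}
Integrate over $s\in[0,\infty)$, using $y^\beta J\to0$:
\[
a^\beta(1-a)d\le\frac d{1-a}\cdot\frac{a^{\beta+1}}{(\beta+1)(\beta+2)}=a^\beta(1-a)d\cdot\frac a{2-a}.
\]
Because $a<2-a$ and $d\ge0$, this forces $d=0$. Then by (\ref{ode}), $y^\beta J$ is nonincreasing. It starts at zero and tends to zero, so $J\equiv0$. Thus $g=\lambda y$, and $f$ is exponential above $p$.

(b) Let $\phi(z)=e^{-z}-e^{-21z}$, so $0\le\phi(z)<1$ and $\phi(z)\le20z$ for $z\ge0$. For $\epsilon\in(0,1/2)$, put $b=1/(1+\epsilon)$ and define the density on $[0,\infty)$ by
\[
\psi(v)=\begin{cases}1-L(b-v),&v\le b,\\ 1+\epsilon\phi(v-b),&v\ge b.\end{cases}
\]
On $[b,\infty)$, both $\psi$ and $h$ lie in $[1,1+\epsilon]$, so $f\le1+\epsilon$ there. Below $b$, $f(v)=f(b)\exp\{(b-v)-L(b-v)^2/2\}$. Choose $L$ so large that $F(b)\le\epsilon$. Assumption~\ref{ass} holds with $\bar P=1$ and $\kappa=1+\epsilon$.

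Since $\psi<1+\epsilon$, (\ref{foc}) gives $p=P^*(s)\in(b,1]$ for all $s$. So $z=p-b\in(0,\epsilon)$ and $F(p)\le2\epsilon$. For all $s,t\ge0$,
\begin{equation}\label{bounds}
\begin{gathered}
(1-2\epsilon)e^{-(1+\epsilon)t}\le1-F(p+t)\le e^{-t},\\
1\le h(p+t)\le1+\epsilon,\qquad e^{-(1+\epsilon)t}\le\frac{f(p+t+s)}{f(p+s)}\le e^{-t}.
\end{gathered}
\end{equation}
Let $u=e^{-s}$ and $\theta=1+u+\dots+u^{20}$, so that $(1-u)\theta=1-e^{-21s}$. Let $\bar\phi$ be the mean of $\phi(v_i-b)$ among the buyers from $i$. By (\ref{foc}) and Lemma~\ref{lem:R},
\begin{equation}\label{Reps}
R/\epsilon=F(p)F(p+s)^{n-2}\,[\bar\phi-\phi(z+s)]+(1-u)N_\epsilon(s),
\end{equation}
where
\[
N_\epsilon(s)=\int_0^\infty F(p+t+s)^{n-2}\,\frac{f(p+t+s)}{f(p+s)}\,f(p+t)\,[e^{-(z+t)}-\theta e^{-21(z+t)}]\,dt.
\]

By (\ref{bounds}), as $\epsilon\to0$, $N_\epsilon(s)$ converges uniformly in $s$ to
\[
N(u)=\int_0^\infty(1-ue^{-t})^{n-2}\,[e^{-3t}-\theta e^{-23t}]\,dt.
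\]
For $n=3$, using $\theta\le21$ and $(1-u)\theta\le1$,
\[
N(u)=\frac13-\frac u4-\frac{\theta}{552}-\frac{(1-u)\theta}{24}\ge\frac1{12}-\frac{21}{552}-\frac1{24}=\frac1{276}.
\]
For $n>3$, the bracket in $N$ is negative before $t_0=(\ln\theta)/20$ and positive after it. The extra factor $(1-ue^{-t})^{n-3}$ is nondecreasing in $t$, so $N(u)\ge(1-ue^{-t_0})^{n-3}/276$. This is positive, because $t_0>0$ when $u=1$. By continuity, $\nu=\min_{u\in[0,1]}N(u)>0$. Hence $N_\epsilon(s)\ge\nu/2$ for all $s$ once $\epsilon$ is small.

Next, $D_i\le1/n$ and $W_i(t)\ge F(p+t)^{n-1}/n$, so
\[
\bar\phi\ge\int_0^\infty\phi(z+t)f(p+t)F(p+t)^{n-1}dt.
\]
By (\ref{bounds}), the right side converges uniformly in $s$ to
\[
2\eta:=\int_0^\infty\phi(t)e^{-t}(1-e^{-t})^{n-1}dt>0.
\]
Take $\epsilon\le\eta/40$ small enough that also $\bar\phi>\eta$ for all $s$.

If $s\le\eta/40$, then $\phi(z+s)\le20(z+s)\le\eta$. The first term of (\ref{Reps}) is then positive and the second nonnegative. If $s>\eta/40$, then
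\[
R/\epsilon\ge-2\epsilon+(1-e^{-\eta/40})\nu/2,
\]
which is positive for small $\epsilon$. So for one small $\epsilon$, $R>0$ at every $s\ge0$. Lemmas~\ref{lem:unique} and~\ref{lem:R} complete the proof.
\end{proof}

The third firm matters through the factor $F^{n-2}$ in the second term of $R$. A consumer with low valuations for two products is on the margin between them only if she also values all other products little. In the construction this is rare. The buyers with valuations just above the price can therefore be made insensitive, which makes the first term positive at small $s$, without reversing the second. A duopoly has no such factor.

\section{Extensions and discussion}
\label{sec:ext}

\textbf{Heavier tails.}
For large switching costs, Assumption~\ref{ass} can be replaced by conditions on the monopoly problem alone. The next result covers Pareto tails $1-F_i(v)=(1+v)^{-\alpha}$ with $\alpha>1$. If $c_i>0$, it also covers Weibull densities with shape below one.

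\begin{prop}\label{prop:heavy}
Let each $f_i$ be positive, continuously differentiable and log-convex on $[c_i,\infty)$, with $v(1-F_i(v))\to0$ as $v\to\infty$. Suppose monopoly profit has a unique maximiser $P_i^M$, at which its second derivative is negative, and $f_i$ is not exponential on $[P_i^M,\infty)$. Then for all large $s$, the equilibrium is unique and $-1<dP_i^*/ds<0$ for all $i$. Moreover, $P^*(s)\to P^M$.
\end{prop}
\begin{proof}
Since $0<\psi_i\le\psi_i(c_i)$, formulas (\ref{Phi})--(\ref{dPhi}) remain valid. As $s\to\infty$, uniformly in the rivals' strategies, $\Pr(Z_i=0)\to\mu_i$ and $\Pr(0<Z_i<s)\to0$. Consumers with $Z_i\ge s$ yield a profit of at most $\sup_{v\ge s}v(1-F_i(v))\to0$. So profit converges to $\mu_i$ times monopoly profit, uniformly in $P_i$. Its first two derivatives in $P_i$ converge uniformly on bounded sets.

For large $s$, best responses are therefore unique and lie in an arbitrarily small interval around $P_i^M$. On that interval, the denominator of (\ref{T}) is bounded away from zero, while $\E[|\gamma_i(V_i)|\one_{\{Z_i>0\}}]\to0$. Thus the best response map and $T$ are contractions, and $T_i>-1$ on $[-1,0]^n$. As in the proof of Theorem~\ref{thm:main}(b), $\gamma_i\not\equiv0$, and (\ref{tail}) gives $\gamma_i(P_i^*+s)\ge0$ for large $s$. The upper bound in the proof of Theorem~\ref{thm:main}(a) does not use parts (i) and (ii) of Assumption~\ref{ass}, so it applies unchanged.
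\end{proof}

\textbf{Bounded valuations.}
Now let valuations lie in $[0,1]$, as in \citet{h21}. If $f_i(1)>0$, then the density jumps to zero at $1$, and marginal profit is
\[
\Phi_i=\int_0^{1-P_i}\gamma_i(P_i+t)W_i(t)\,dt-m_if_i(1)W_i(1-P_i).
\]
Equation~(9) of that paper omits the derivative of the last term in $s$. With symmetric firms and prices and $P_i+s<1$, the omitted derivative is $\frac{n-1}{n}mf(1)f(1-s)>0$. It can reverse the conclusion.

The proofs below use the theorem of \citet{pre}: integrating a log-concave function over some of its variables gives a log-concave function. Under log-concave densities, it makes $D_i$ log-concave in $P_i$ at $s=0$, so best responses are then unique.

\begin{prop}\label{prop:uniform}
Let the firms be symmetric, with $c=0$ and uniform valuations on $[0,1]$. For all small $s$, there is a symmetric equilibrium that is locally stable under best responses. Its price is constant in $s$ if $n=2$ and strictly increases in $s$ if $n\ge3$.
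\end{prop}
\begin{proof}
Here $\Phi_i=D_i-P_iW$, where $W=W_i(1-P_i)$. At a common price $p<1-s$, $nD_i=1-p(p+s)^{n-1}$ and $nW=n-(n-1)s$. The FOC is
\begin{equation}\label{unif}
p\,[\,n-(n-1)s+(p+s)^{n-1}]=1.
\end{equation}
The left side increases in $p$. Its derivative in $s$ is $-p(n-1)[1-(p+s)^{n-2}]$, which is zero for $n=2$ and negative for $n\ge3$. It remains to check that the solution is a stable equilibrium.

At $s=0$, the solution $p_0=(1-p_0^n)/n$ is the unique best response to itself. For small $s$ and prices near $p_0$, $\Phi_i$ is Lipschitz, and almost everywhere
\[
\frac{\partial\Phi_i}{\partial P_i}=-2W+P_i\sum_{j\ne i}w_j,\qquad\frac{\partial\Phi_i}{\partial P_j}=\alpha_j-P_iw_j.
\]
Here $w_j=\partial W/\partial P_j\in[0,1]$, and $\alpha_j$ is the probability that $j$ is the best alternative and $Z_i<1-P_i$. Thus $\sum_j\alpha_j\le W$. Also, $\alpha_j$ is close to $(1-p_0^{n-1})/(n-1)$. This exceeds $p_0$, because $(1-p_0^k)/k=\int_{p_0}^1t^{k-1}dt$ decreases in $k$.

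So the cross derivatives are positive and sum to at most $W-P_i\sum_jw_j$. Profit is therefore locally strictly concave, and the slopes of the local best response are positive and sum to at most $1/2$. By continuity of profit, global best responses are near $p_0$, so they coincide with the local ones.
\end{proof}

The uniform density satisfies $f',f''\ge0$, so Proposition~\ref{prop:uniform} contradicts Theorem~4 of \citet{h21}. The last result shows what can be recovered on $[0,1]$. Prices fall initially if the densities are log-concave and vanish at the top. But with symmetric firms and mild conditions, the price cannot descend to the monopoly level.

\begin{prop}\label{prop:bounded}
Let each $f_i$ be continuous on $[0,1]$, positive on $(0,1)$ and zero outside $[0,1]$, and let $c_i<1$.
\begin{enumerate}
\item[(a)] Suppose each $f_i$ is log-concave and continuously differentiable on $[0,1]$, with $f_i(1)=0$. If the $\mu_i$ are close enough to $1/n$, then for all small $s$, there is a unique pure equilibrium and all its prices strictly decrease in $s$.
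\item[(b)] Suppose the firms are symmetric, $h(v)\to\infty$ as $v\to1$, and $1-F(p)<(p-c)f(p)$ for $p\in(P^M,1)$. Then for all $s<1-P^M$ close enough to $1-P^M$, any symmetric pure equilibrium price is strictly below $P^M$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $q_i(P)=\int_{P_i}^1f_i(v)\prod_{j\ne i}F_j(v-P_i+P_j)\,dv$ be demand at $s=0$, and let $H_i=-\partial_i\ln q_i$. Because $f_i(1)=0$, $H_i$ is the mean of $\psi_i(v_i)$ among the buyers from $i$, and is continuously differentiable on $(0,1)^n$. Now $\psi_i$ is nondecreasing and unbounded near $1$, and $r_j=f_j/F_j$ is nonincreasing by log-concavity. Hence, in line with \citet{q},
\begin{gather*}
\partial_jH_i=\operatorname{Cov}\big(\psi_i(v_i),\,r_j(v_i-P_i+P_j)\mid\text{buys from }i\big)\le0\qquad(j\ne i),\\
\sum_{j=1}^n\partial_jH_i=\frac{f_i(P_i)\prod_{j\ne i}F_j(P_j)}{q_i}\,[H_i-\psi_i(P_i)]>0.
\end{gather*}
The Jacobian $G$ of the FOCs $H_i-1/m_i=0$ thus has nonpositive off-diagonal entries and positive row sums. Such a matrix has a nonnegative inverse. Its average along any segment is of the same kind, so the FOCs have at most one solution. An equilibrium at $s=0$ exists by Brouwer's theorem, and is interior because each firm can earn a positive profit.

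For general $s$, $D_i=\sum_k\mu_kq_i(P+s(\one-e_k))$, where $e_k$ is the $k$th unit vector. By continuity, for small $s$, all pure equilibria and all best responses to nearby prices lie near $P^*(0)$, where profits are strictly concave in own price. The Implicit Function Theorem then gives a unique pure equilibrium, continuously differentiable in $s$, with
\[
\frac{dP^*}{ds}\Big|_{s=0}=-G^{-1}\Big[\sum_{j}(1-\mu_j)\,\partial_jH_i\Big]_{i=1}^n.
\]
The bracketed vector is strictly positive at and near equal initial demands. So all the derivatives are negative for small $s$.

(b) A symmetric equilibrium price $p$ lies in $(c,1)$, and the left derivative of profit, $\Phi_i=D_i-m\,\E f(V_i)$, is nonnegative there. Demand satisfies
\[
nD_i=1-F(p)F(p+s)^{n-1}\le(1-F(p))F(p+s)^{n-1}+(n-1)(1-F(p+s)).
\]
Keeping in $\E f(V_i)$ only the consumers whose best alternative is exit gives
\begin{align*}
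n\Phi_i\le{}&F(p+s)^{n-1}[1-F(p)-mf(p)]\\
&+(n-1)[1-F(p+s)-mF(p)^{n-1}f(p+s)].
\end{align*}
Choose $\hat v\in(P^M,1)$ such that $(P^M-c)F(P^M)^{n-1}h>1$ on $[\hat v,1)$. Let $\hat v\le P^M+s<1$ and $p\in[P^M,1)$. Both brackets are then nonpositive. The first is negative if $p>P^M$ and the second if $p=P^M$. So $p$ is not an equilibrium price.
\end{proof}

\textbf{Discussion.}
Costlier switching can bring prices down to the monopoly level in a one-shot market without advertising. What drives this in the results above is that buyers with high valuations are less price-sensitive than the average buyer. Under the log-convexity conditions of Theorem~\ref{thm:main}, this suffices for all firms to cut prices beyond a threshold, however unequal their initial demands.

Theorem~\ref{thm:all}(b) establishes possibility only. Its density is close to exponential above the price, and the total decline is less than $\epsilon$. How large a decline at every switching cost can be with a given number of firms remains open. So does the question of whether both prices can fall throughout in an asymmetric duopoly.

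\end{document}
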